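# Minimax rates in the secondary analysis of case-control studies with independent errors and an uncertain disease rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Semiparametric methods for the secondary analysis of case-control data attain root-$N$ convergence at a fixed population without knowledge of the disease rate. We determine how far such results can be made uniform. We assume a logistic disease model and a linear secondary regression whose errors are independent of the covariates and have an unknown density. We also impose boundedness conditions and local smoothness of the covariate density. Suppose the disease rate is known only to lie in a fixed interval $[a,b]\subset[0,1/2]$ with $a<b$. The minimax rate for the slope is then $N^{-1/4}$ if $a=0$ or $a<(3-\sqrt3)/6<b$, and it is $(N\log N)^{-1/4}$ otherwise. For disease rates bounded away from $(3-\sqrt3)/6$ from below, we obtain matching bounds jointly in $N$, $a$ and $b$. In that range, uniform root-$N$ estimation is possible if and only if $b-a=O(N^{-1/2})$. The lower bounds use explicit, smooth and nearly normal error densities.

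**MSC 2020 subject classifications:** 62G05, 62C20.

**Keywords and phrases:** Case-control study, disease rate, minimax lower bound, minimum distance, secondary analysis, weak identification.

## 1. Introduction

A case-control study samples diseased and non-diseased subjects separately. Logistic regression recovers the odds ratios from such data, but not the intercept or the disease rate (Prentice and Pyke, 1979). The disease rate matters in a *secondary analysis*, which regresses one risk factor $Y$ on other risk factors $\mathbf X$ in the source population. That population is a mixture of cases and controls, and the disease rate is the mixing weight.

One remedy is to assume that the rate is known or that the disease is rare. Lin and Zeng (2009) treat parametric regression errors in this way, and Wei et al. (2013) treat homoscedastic errors of unspecified distribution. Ma and Carroll (2016) dispense with both assumptions. They give identifiability conditions and a locally efficient estimator when only the regression mean is modeled. Liang, Carroll and Ma (2018) extend that estimator to multivariate $\mathbf X$ by dimension reduction, and their Theorem 1 gives root-$N$ asymptotic normality with the disease rate unknown.

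That theorem concerns one fixed population. Here we ask what accuracy can be guaranteed over a class of populations. We take the errors to be independent of $\mathbf X$, which is the simplest mechanism under which the dimension reduction models hold (Liang et al., 2018, Section 3.2). A lower bound in this setting applies to every larger model.

We assume a linear mean, a logistic disease model, and the boundedness and smoothness conditions of Appendix A.1. If the disease rate lies in a fixed interval $[a,b]\subset[0,1/2]$ of positive length, the best guarantee is either $N^{-1/4}$ or $(N\log N)^{-1/4}$, and we determine which for every interval. For example, knowing that the rate is between 1% and 5% gives $(N\log N)^{-1/4}$, while knowing only that it is below 5% gives $N^{-1/4}$.

For disease rates at most a constant $\bar\pi<(3-\sqrt3)/6\approx0.211$, we prove three further results.

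- We find the minimax risk, up to constants, as a function of $N$, $a$ and $b$.
- Suppose that $a>0$, that the log odds ratio of $Y$ is at least a small constant $\tau$ in absolute value, and that an exponential moment of the error is bounded. Then the root-$N$ rate returns, but the logarithm of its constant is of order $1/(a\tau^2)$.
- If the errors are known to be normal, the rate on a fixed interval is $N^{-1/3}$. Ignorance of the error density thus costs a power of $N$, whereas under random sampling it costs nothing asymptotically (Bickel, 1982).

We are not aware of earlier minimax bounds for this model. Nonstandard rates near a loss of identification are familiar from Rotnitzky et al. (2000) and Andrews and Cheng (2012). Recently, Yang and Wu (2026) obtained exact minimax risks of polynomial order when a scalar nuisance parameter is unidentified on a submodel, and Song (2026) studied slope estimation under Gaussian selection. In our problem the unknown error density determines the rate, and the logarithmic factor comes from its far tail.

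Several of our tools are classical. We pair a two-point lower bound with a modulus of continuity, as in Donoho and Liu (1991), and use a minimum distance estimator (Wolfowitz, 1957). We eliminate unknown densities by differentiating along the directions in which they are constant. That idea goes back to Darmois (1953) and Skitovich (1953), and Zhang et al. (2016) use related arguments for identifiability under outcome-dependent selection. We need a quantitative version, which we combine with an identity in the style of Stein (1972).

## 2. Methodology

### 2.1. Background

Let $D\in\{0,1\}$ be disease status, let $\mathbf X\in\mathbb R^p$, and write $H(z)=e^z/(1+e^z)$. A population $F$ is a law of $(\mathbf X,Y,D)$ satisfying
$$\mathrm{pr}(D=1\mid \mathbf X,Y)=H(\alpha_c+\mathbf X^{\mathrm T}\boldsymbol\alpha_1+Y\alpha_2),\tag{2.1}$$
$$Y=\beta_0+\mathbf X^{\mathrm T}\boldsymbol\beta_1+\epsilon,\qquad \epsilon\text{ independent of }\mathbf X,\qquad E(\epsilon)=0.\tag{2.2}$$
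Its disease rate is $\pi=\mathrm{pr}(D=1)$, and $P_d$ is the law of $(\mathbf X,Y)$ given $D=d$. We observe independent samples of sizes $N_0$ from $P_0$ and $N_1$ from $P_1$, with $N=N_0+N_1$.

Conditions C1–C3 in Appendix A.1 bound the covariates, the coefficients other than $\alpha_c$, the error variance and the error density by a constant $M$. They also require the unknown density of $\mathbf X$ to be smooth and positive on one fixed cube. The error density need not be smooth. Condition C4 says that $N_0$ and $N_1$ are comparable, and it is assumed throughout.

For $0\le a\le b\le 1/2$ with $b>0$, let $\mathcal M(a,b)$ be the class of populations that satisfy C1–C3 and have $\pi\in[a,b]$. The minimax risk over a class $\mathcal M$ is
$$R_N(\mathcal M)=\inf_{\widehat{\boldsymbol\beta}_1}\ \sup_{F\in\mathcal M}E\,|\widehat{\boldsymbol\beta}_1-\boldsymbol\beta_1|,$$
where $|\cdot|$ is the Euclidean norm. Positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they depend only on $p$, $M$ and, where it appears, $\bar\pi$. The symbol $\asymp$ denotes upper and lower bounds up to such constants.

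### 2.2. Populations With the Same Case-Control Law

Write the linear predictor in (2.1) as $t+V$, where $t$ is a constant. For $\Lambda\ge0$, put $\psi(z)=\log(1+e^z)$ and
$$\tilde t=t-\Lambda,\quad q=H(t),\quad \tilde q=H(\tilde t),\quad \delta=q-\tilde q,\quad G(z)=\psi(\tilde t+z)-\psi(t+z).\tag{2.3}$$
Then
$$e^{G(V)}\{1-H(\tilde t+V)\}=1-H(t+V),\qquad e^{G(V)}H(\tilde t+V)=e^{-\Lambda}H(t+V).\tag{2.4}$$
Suppose we multiply the density of $(\mathbf X,Y)$ by $e^{G(V)}$, renormalize, and replace $t$ by $\tilde t$. By (2.4), this leaves $P_0$ and $P_1$ unchanged and lowers $\mathrm{logit}\,\pi$ by $\Lambda$. The data can therefore exclude a wrong disease rate only to the extent that the reweighted population violates (2.2).

## 3. Approach via Least Favorable Error Densities

### 3.1. Background

To motivate the construction, let $V=z+r$, where $z$ comes from the error and $r$ is a small covariate effect. To first order, the reweighted log density of $z$ depends on $r$ through $rG'(z)$. A change of regression slope would instead add a multiple of the location score. The two effects agree when the log density of $z$ is a multiple of $G$ plus a linear function.

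No such density is integrable, because $G$ is bounded. However, it has a nearly normal mode, separated from its divergent tail by a deep valley. We cut it off in that valley. The cost of the cutoff produces the logarithm in the minimax rate.

### 3.2. Data Generating Mechanisms That Are Hard to Distinguish

Fix $t_0\in(0,1]$, and let $t\le-t_0$, $\Lambda>0$ and $\alpha,g>0$. Define
$$\Phi(z)=G(z)-G(0)-G'(0)z,\qquad A=\frac1{\alpha^2|G''(0)|},\qquad z^*=2|t|+\Lambda .$$
Let $\vartheta(z)=\vartheta_0\{(z-z^*)/t_0\}$, where $\vartheta_0$ is a fixed smooth nonincreasing function equal to 1 on $(-\infty,-1/2]$ and to 0 on $[-1/4,\infty)$. For $\mathbf x\in[-1/2,1/2]^p$ and $y\in\mathbb R$, put
$$z=\alpha y,\qquad r=gx_1,\qquad \bar z=z+r/(A+1),\qquad V=z+r.$$

The first population $F$ has linear predictor $t+V$, and its density of $(\mathbf X,Y)$ is proportional to
$$m_0=\vartheta^2(z)\exp\{A\Phi(z)\}.\tag{3.1}$$
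The second population $\tilde F$ has linear predictor $\tilde t+V$ and density proportional to
$$\tilde m=\vartheta^2(\bar z)\exp\{(A+1)\Phi(\bar z)-\delta\bar z+\kappa(r)\},\tag{3.2}$$
where $\kappa(r)=\Phi(r)-(A+1)\Phi\{r/(A+1)\}-\delta rA/(A+1)$.

Under $F$, $Y$ is independent of $\mathbf X$. Under $\tilde F$, $Y+BX_1$ is independent of $\mathbf X$, where $B=g/\{\alpha(A+1)\}$. Thus both populations satisfy (2.1)–(2.2) exactly, and their slopes differ by $B$. Below, $d_H$ is the $L_2$ distance between square roots of densities, and tildes refer to $\tilde F$.

**Proposition 1.** *There are $s_0,c,C>0$, depending also on $t_0$, such that the following hold whenever $\alpha,g\le s_0$.*

*(i) Both populations satisfy C1–C3 and $E\exp(\alpha\epsilon)\le2$. Their error densities are smooth and tend in $L_1$ to the standard normal density as $\alpha\to0$, uniformly in the other parameters.*

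*(ii) $B\asymp\delta\alpha g$. The rate $\pi$ is continuous in $t$, and $|\mathrm{logit}\,\pi-t|\le C(\alpha+g)$.*

*(iii) With $\mathcal E=\delta\alpha g\,[\,g+\exp\{-c\Lambda/(\delta\alpha^2)\}]$,*
$$d_H(P_0,\tilde P_0)+d_H(P_1,\tilde P_1)+|\mathrm{logit}\,\tilde\pi-\mathrm{logit}\,\pi+\Lambda|\le C\mathcal E.\tag{3.3}$$
*If $G'''(0)=0$, the term $g$ inside the square brackets may be replaced by $g(\alpha+g)$.*

**Remark 1.** As $\Lambda\to\infty$, the cutoff disappears, and (3.1) says that $H(t+\alpha Y)$ has the $\mathrm{Beta}\{Aq,A(1-q)\}$ distribution. A population with beta distributed baseline risk is therefore confounded, to first order in $g$, with one that has a vanishing disease rate and a different slope.

### 3.3. Estimation

Let $k$ be the least integer exceeding $(p+1)/2$. For a finite signed measure $\nu$ on $\mathbb R^{p+1}$, define
$$\|\nu\|^2=\int\Big|\int e^{i\boldsymbol\omega^{\mathrm T}\mathbf o}\,d\nu(\mathbf o)\Big|^2(1+|\boldsymbol\omega|^2)^{-k}\,d\boldsymbol\omega,$$
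and let $\Delta(F,\tilde F)=\|P_0-\tilde P_0\|+\|P_1-\tilde P_1\|$. Given a class $\mathcal M$, the estimator is as follows.

1. Form the empirical laws $\widehat P_0$ of the controls and $\widehat P_1$ of the cases.
2. From a fixed sequence that is $\Delta$-dense in $\mathcal M$, take the first population $\widehat F$ at which $\sum_d\|\widehat P_d-P_d\|$ is within $N^{-1/2}$ of its infimum over $\mathcal M$.
3. Report the slope of $\widehat F$.

An empirical characteristic function has variance at most $1/N_d$ at each point, so $E\|\widehat P_d-P_d\|^2\le C/N$. The triangle inequality then gives
$$\sup_{F\in\mathcal M}E\,\Delta(\widehat F,F)\le CN^{-1/2}.\tag{3.4}$$
The next result converts this into a bound for the slope.

**Proposition 2.** *For $F,\tilde F\in\mathcal M(0,1/2)$ and $\Delta=\Delta(F,\tilde F)$,*
$$|\tilde{\boldsymbol\beta}_1-\boldsymbol\beta_1|\le C\{\Delta+(|\pi-\tilde\pi|\,\Delta)^{1/2}\}.$$
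*In particular, the slope is identifiable throughout $\mathcal M(0,1/2)$.*

## 4. Minimax Theory

Let $\pi^*=(3-\sqrt3)/6$, which maximizes $\mu_3(\pi)=\pi(1-\pi)(1-2\pi)$ on $[0,1/2]$. Write
$$w=b-a,\qquad L=\log(b/a),$$
with $L=\infty$ when $a=0$. The estimator of Section 3.3, applied to the class in question, attains every upper bound below. The proofs are in Appendices A.4 and A.5.

**Theorem 1.** *Fix $\bar\pi<\pi^*$. Uniformly in $N$ and in $0\le a\le b\le\bar\pi$ with $b>0$,*
$$R_N\{\mathcal M(a,b)\}\asymp N^{-1/2}+N^{-1/4}\min\left\{w^2,\ \frac{wL}{\log(e+Nw^2)}\right\}^{1/4}.\tag{4.1}$$

Since $L\ge w$, the right side of (4.1) is $O(N^{-1/2})$ exactly when $w=O(N^{-1/2})$. So a uniform parametric rate requires the disease rate to be known in advance to parametric accuracy. When $a=0$, this is a rare disease assumption.

**Theorem 2.** *Fix $0\le a<b\le1/2$. With constants depending also on $a$ and $b$,*
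$$R_N\{\mathcal M(a,b)\}\asymp\begin{cases}N^{-1/4},& a=0\ \text{ or }\ a<\pi^*<b,\\ (N\log N)^{-1/4},&\text{otherwise.}\end{cases}$$

One might hope to avoid these rates by assuming that $Y$ has a non-negligible effect on the disease. Let $\mathcal M_\tau(a,b)$ be the subclass of $\mathcal M(a,b)$ on which $|\alpha_2|\ge\tau$ and $E\exp(\alpha_2\epsilon)\le M$.

**Theorem 3.** *Fix $\bar\pi<\pi^*$. There are $\tau_0,c,C>0$ such that, for every $0<a<b\le\bar\pi$ and $0<\tau\le\tau_0$, and all $N$ sufficiently large in terms of $a$, $b$ and $\tau$,*
$$\exp\{c/(a\tau^2)\}\le N^{1/2}R_N\{\mathcal M_\tau(a,b)\}\le\exp\{C/(a\tau^2)\}.$$
*For $a=0$, fixed $0<b\le\bar\pi$ and $0<\tau\le\tau_0$, the risk is of exact order $N^{-1/4}$ as $N\to\infty$.*

For comparison, let $\mathcal M_{\rm nor}(a,b)$ be the subclass of $\mathcal M(a,b)$ with normal errors of unknown variance.

**Proposition 3.** *In the setting of Theorem 1, $R_N\{\mathcal M_{\rm nor}(a,b)\}\asymp N^{-1/2}+(w/N)^{1/3}$.*

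**Remark 2.** Each lower bound comes from two populations whose sample laws are within $1/2$ in total variation. A confidence interval for the first slope coefficient with 95% coverage over the class contains both values with probability at least $0.4$. Its worst-case expected length therefore obeys the same lower bounds, up to a constant factor.

## 5. Discussion

Our results do not contradict the pointwise limit theorem of Liang et al. (2018). They show that no estimator can make its rate uniform when the disease rate ranges over a fixed interval, even when the dimension reduction models are correct. The obstruction is already present for $p=1$.

In the hard populations, $\mathbf X$ is only weakly associated with the disease. A wrong disease rate then biases the slope at first order in that association. Apart from the cutoff term, it changes the data only at second order.

The lower bounds carry over to heteroscedastic models that contain ours, but we do not claim that they are sharp there. Our upper bounds use a linear mean, a fixed dimension and local smoothness of the covariate density. The estimator serves to show that the rates are attainable, and we have not studied its computation or its finite-sample constants.

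## Appendix A: Technical Arguments

### A.1. Regularity Conditions

Fix $M\ge p+2$, and let $k$ be as in Section 3.3.

**C1.** $|\boldsymbol\alpha_1|,|\alpha_2|,|\beta_0|,|\boldsymbol\beta_1|\le M$.

**C2.** $E(\epsilon^2)\le M$, and $\epsilon$ has a density $\eta\le M$.

**C3.** $|\mathbf X|\le M$, and $\mathbf X$ has a density $f$. On $\mathcal C=[-1/4,1/4]^p$ we have $f\ge1/M$, and $f$ and its partial derivatives up to order $k+1$ are continuous and bounded by $M$.

**C4.** $\min(N_0,N_1)\ge N/M$.

### A.2. Background and Technical Results

#### A.2.1. The Reweighting Function

Put $S=-G'$, $\xi=1-2H(t+z)$ and $\zeta=1-2H(\tilde t+z)$. Direct calculation gives
$$S(z)=\frac{\delta e^z}{(1-q+qe^z)(1-\tilde q+\tilde qe^z)}=\frac{\sinh(\Lambda/2)}{\cosh(\Lambda/2)+\cosh\{z+(t+\tilde t)/2\}}.\tag{A.1}$$
We have $S'=S(\xi+\zeta)/2$, $\xi'=(\xi^2-1)/2$ and $\zeta'=(\zeta^2-1)/2$. Hence $G^{(j)}=-SQ_j(\xi,\zeta)$ for polynomials $Q_j$, with
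$$Q_2=\frac{\xi+\zeta}2,\qquad Q_3=\frac{\xi^2+\xi\zeta+\zeta^2-1}2,\qquad Q_4=\frac{(\xi+\zeta)(3\xi^2+3\zeta^2-4)}4.$$

**Lemma 1.** *We have $-\Lambda\le G\le0$, and $|G^{(j)}(z)|\le C_j\min(1,\Lambda,\delta e^{|z|})$ for $j\ge1$. Neither of the pairs $(Q_2,Q_3)$ and $(Q_3,Q_4)$ has a common zero in $(-1,1]^2$.*

*Proof.* The bounds follow from $0\le\psi'\le1$, $S\le\min(1,\Lambda)$, $S(0)=\delta$ and $|S'|\le S$.

If $Q_3=0$ and $\xi+\zeta=0$, then $\{\xi,\zeta\}=\{-1,1\}$, which is excluded. If $Q_3=0$ and $\xi^2+\zeta^2=4/3$, then $\xi\zeta=-1/3$. This gives $(1-\xi^2)(1-\zeta^2)=-2/9$, which is impossible. $\square$

#### A.2.2. Lemmas for the Upper Bounds

Let $F,\tilde F\in\mathcal M(0,1/2)$ be labeled so that $\tilde\pi\le\pi$. Using the coefficients of $F$, set
$$t=\alpha_c+\alpha_2\beta_0,\qquad\boldsymbol\gamma=\boldsymbol\alpha_1+\alpha_2\boldsymbol\beta_1,\qquad V=\boldsymbol\gamma^{\mathrm T}\mathbf X+\alpha_2\epsilon,\qquad s=|\boldsymbol\gamma|+|\alpha_2|.$$
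Take $\Lambda=\mathrm{logit}\,\pi-\mathrm{logit}\,\tilde\pi$, and define $\tilde t,q,\tilde q,\delta$ and $G$ by (2.3). The logistic coefficients of $\tilde F$ will not be used.

By Chebyshev's inequality, $1/2\ge\pi\ge(3/4)H(t-C)$. Also,
$$\delta=q(1-\tilde q)(1-e^{-\Lambda}),\qquad \pi-\tilde\pi=\pi(1-\tilde\pi)(1-e^{-\Lambda}),$$
and $|q-\pi|\le E|V|$. It follows that
$$t\le C,\quad q\le C\pi,\quad |q-\pi|\le Cs,\quad \delta\le C(\pi-\tilde\pi),\quad \Lambda\le2\log(\pi/\tilde\pi).\tag{A.2}$$

Fix a smooth probability density $\chi$ supported in the interior of $\mathcal C$. Fix a smooth $\varrho:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$, and put $\varrho_R(u)=\varrho(u/R)$. Let $R_0\ge2M^{1/2}$ be a large constant. Write
$$v=\boldsymbol\gamma^{\mathrm T}\mathbf x+\alpha_2u,\qquad\langle\phi\rangle=\iint\phi(\mathbf x,u)\eta(u)\,d\mathbf x\,du,\qquad\Gamma_j=|G^{(j+1)}(0)|+s\delta .$$

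**Lemma 2.** *Suppose $\alpha_2\delta\ne0$ and $j\in\{1,2\}$. There is a function $\phi_j(\mathbf x,u)$, vanishing for $|u|>2R_0$ and with derivatives up to order $k+2$ bounded by $C$ on $\mathcal C\times\mathbb R$, such that*
$$E\phi_j(\mathbf x,\epsilon)=0\ \text{ for all }\mathbf x,\qquad|\langle\chi\phi_jG^{(j)}(v)\rangle|\ge c|\alpha_2|\Gamma_j.$$

*Proof.* Let $h(z)=G^{(j+1)}(sz)/\Gamma_j$ and $(\bar{\boldsymbol\gamma},\bar\alpha)=(\boldsymbol\gamma,\alpha_2)/s$. Define
$$\Psi(\mathbf x,u,u')=\frac{G^{(j)}(\boldsymbol\gamma^{\mathrm T}\mathbf x+\alpha_2u)-G^{(j)}(\boldsymbol\gamma^{\mathrm T}\mathbf x+\alpha_2u')}{\alpha_2\Gamma_j}=\int_{u'}^uh(\bar{\boldsymbol\gamma}^{\mathrm T}\mathbf x+\bar\alpha r)\,dr.$$
With $\epsilon'$ an independent copy of $\epsilon$, take
$$\phi_j(\mathbf x,u)=\varrho_{R_0}(u)E\{\varrho_{R_0}(\epsilon')\Psi(\mathbf x,u,\epsilon')\}.$$
We have $|h(0)|\le1$, and Lemma 1 gives $|h^{(i)}|\le Cs^{i-1}$ on compact sets for $i\ge1$. This proves the derivative bounds. Antisymmetry of $\Psi$ gives $E\phi_j(\mathbf x,\epsilon)=0$ and
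$$\langle\chi\phi_jG^{(j)}(v)\rangle=\tfrac12\alpha_2\Gamma_j\int\Psi^2\,d\mu,$$
where $\mu$ has density $\chi(\mathbf x)(\varrho_{R_0}\eta)(u)(\varrho_{R_0}\eta)(u')$. This measure lives on a fixed compact set, has density at most $C$, and has mass at least $1/2$.

Suppose that $\int\Psi^2d\mu\to0$ along a sequence of pairs of populations. Pass to a subsequence along which $q,\tilde q,s,\bar{\boldsymbol\gamma}$ and $\bar\alpha$ converge. By (A.1), $Z=G^{(j+1)}/\delta$ and its derivatives converge locally uniformly, and the limit $Z_\infty$ is real analytic. Since $t\le C$, Lemma 1 shows that $Z_\infty(0)$ and $Z_\infty'(0)$ are not both zero.

Now $h(z)=Z(sz)/\{|Z(0)|+s\}$. If the denominator has a positive limit, then $h$ converges to a nonzero analytic function. Otherwise, along a further subsequence, $h$ converges to $\theta+(1-|\theta|)Z'_\infty(0)z$ for some $\theta\in[-1,1]$, and this is again nonzero.

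Because $|\bar{\boldsymbol\gamma}|+|\bar\alpha|=1$, it follows that $\Psi$ converges locally uniformly to a nonzero analytic function $\Psi_\infty$. Its zero set is Lebesgue null. Hence, for some $\varepsilon>0$, the set $\{|\Psi_\infty|\le\varepsilon\}$ has $\mu$-mass at most $1/4$ throughout the sequence. Eventually $\int\Psi^2d\mu\ge\varepsilon^2/16$, a contradiction. $\square$

Let $B=|\tilde{\boldsymbol\beta}_1-\boldsymbol\beta_1|$ and $\Delta=\Delta(F,\tilde F)$. When $B>0$, put
$$\mathbf n=(\tilde{\boldsymbol\beta}_1-\boldsymbol\beta_1)/B,\qquad g=\mathbf n^{\mathrm T}\boldsymbol\gamma,\qquad \tilde g=g+\alpha_2B.$$

**Lemma 3.** *There is a constant $C_0\ge1$ such that, if $B>C_0\Delta$, then $\alpha_2\delta g\ne0$, $\Delta>0$, and*
$$B\le C\delta|\alpha_2g|,\tag{A.3}$$
$$\Gamma_1|\alpha_2g|\le CB,\tag{A.4}$$
$$\Gamma_2|\alpha_2|g^2\le C\Delta,\tag{A.5}$$
$$|\alpha_2|B\log(B/\Delta)\le C\Lambda|g|.\tag{A.6}$$
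*If both error laws are also normal, then $\Gamma_2|\alpha_2|^3\le C\Delta$.*

*Proof. Step 1: an approximate identity.* Use the coordinates $\mathbf x$ and $u=y-\beta_0-\mathbf x^{\mathrm T}\boldsymbol\beta_1$. The error under $\tilde F$ is $\tilde u=u-(\tilde\beta_0-\beta_0)-B\mathbf n^{\mathrm T}\mathbf x$. Let $\partial=\mathbf n^{\mathrm T}\nabla_{\mathbf x}$ and $\tilde\partial=\partial+B\partial_u$. Then
$$\partial u=0,\qquad\tilde\partial\tilde u=0,\qquad\partial v=g,\qquad\tilde\partial v=\tilde g.$$
For compactly supported $C^1$ functions $\phi$, we therefore have $\langle\partial\phi\rangle=0$ and $\iint(\tilde\partial\phi)\tilde\eta(\tilde u)=0$. This needs no smoothness of $\eta$ or $\tilde\eta$.

On $\mathcal C\times\mathbb R$, define
$$W=\exp\{G(v)+\ell(\mathbf x)\},\qquad\ell=\log\frac{(1-\tilde\pi)f}{(1-\pi)\tilde f}.$$
The signed measure $(1-\tilde\pi)(\tilde P_0-P_0)+\tilde\pi(\tilde P_1-P_1)$ has norm at most $\Delta$. By (2.4), its density on $\mathcal C\times\mathbb R$ is $\tilde f(\mathbf x)\{\tilde\eta(\tilde u)-W\eta(u)\}$.

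Let $\phi$ be supported in $\mathrm{supp}\,\chi\times[-R,R]$. Integrate $\phi/\tilde f$ against this measure. Fourier inversion, the Cauchy–Schwarz inequality and C3 give
$$\Big|\iint\phi\,\{\tilde\eta(\tilde u)-W\eta(u)\}\Big|\le CR^{1/2}\|\phi\|_{C^k}\Delta.\tag{A.7}$$
Applying (A.7) to $\tilde\partial(\phi/W)$ yields
$$\big|\langle B\partial_u\phi-\{\tilde gG'(v)+\partial\ell\}\phi\rangle\big|\le CR^{1/2}\|\phi/W\|_{C^{k+1}}\Delta.\tag{A.8}$$
Since $t\le C$, both $W$ and $1/W$ have bounded $C^{k+1}$ norms when $|u|\le C$. On all of $\mathcal C\times\mathbb R$, Lemma 1 gives $\|1/W\|_{C^{k+1}}\le Ce^\Lambda$.

*Step 2: proof of (A.3).* Let $\phi_0(u)=(u-u_0)\varrho_{R_0}(u)$, with $u_0$ chosen so that $E\phi_0(\epsilon)=0$. Then $|u_0|\le R_0$, and $|\phi_0'|$ is bounded by a constant not depending on $R_0$. For $R_0$ large, C2 gives $E\phi_0'(\epsilon)\ge1/2$.

Take $\phi=\chi\phi_0$ in (A.8). Any function of $\mathbf x$ alone integrates to zero against $\phi\eta$, and $|G'(v)-G'(\boldsymbol\gamma^{\mathrm T}\mathbf x)|\le C\delta|\alpha_2|$ on the support of $\phi$. Hence $B\le C\delta|\alpha_2\tilde g|+C\Delta$.

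Next, construct $\tilde\phi_0$ from $\tilde\eta$ in the same way, and let $\phi=\chi\tilde\phi_0(\tilde u)$. Applying (A.7) to $W^{-1}\partial(W\phi)$ gives
$$\Big|\iint[-B\partial_u\phi+\{gG'(v)+\partial\ell\}\phi]\,\tilde\eta(\tilde u)\Big|\le C\Delta.$$
The same reasoning yields $B\le C\delta|\alpha_2g|+C\Delta$.

For $C_0$ large, the terms $C\Delta$ can be absorbed into the left sides. This proves (A.3) and $\alpha_2\delta g\ne0$. Since $|\tilde g-g|=|\alpha_2|B\le C\min(|g|,|\tilde g|)$, it also shows that $|\tilde g|\asymp|g|$.

*Step 3: proof of (A.4) and (A.5).* Taking $\phi=\chi\phi_1$ in (A.8) and using Lemma 2 gives $\Gamma_1|\alpha_2\tilde g|\le C(B+\Delta)$. This proves (A.4).

Now take $\phi=\partial(\chi\phi_2)$ in (A.8). The term containing $B$ vanishes, and integration by parts in $\mathbf x$ gives
$$|\langle\{g\tilde gG''(v)+\partial^2\ell\}\chi\phi_2\rangle|\le C\Delta.$$
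The term $\partial^2\ell$ contributes zero. Lemma 2 gives (A.5), and hence $\Delta>0$.

*Step 4: proof of (A.6).* Define
$$U(u)=\frac{\tilde g}{\alpha_2B}\int\chi(\mathbf x)G(v)\,d\mathbf x,\qquad\lambda=\frac1B\int\chi\,\partial\ell\,d\mathbf x,\qquad T=\frac{\Lambda|\tilde g|}{|\alpha_2|B}.$$
By Lemma 1, $|U|\le T$ and $|U^{(i)}|\le CT$ for $i\le k+1$. By (A.3) and $\delta\le\min(1,\Lambda)$, we have $T\ge c\max(1,\Lambda)$.

Let $H_\lambda=H$ if $\lambda\le0$, and $H_\lambda=H-1$ otherwise. In both cases $H_\lambda'=H'$ and $-\lambda H_\lambda\ge0$. For $\phi=\chi e^UH_\lambda\varrho_R$ with $R\ge R_0$, the expression inside the absolute value in (A.8) equals
$$B\,E\big[\{e^{U}(H'\varrho_R+H_\lambda\varrho_R'-\lambda H_\lambda\varrho_R)\}(\epsilon)\big]\ge B(ce^{-T}-Ce^T/R).$$
Choose $R$ to be a large constant times $e^{2T}$. Then (A.8) gives
$$cBe^{-T}\le Ce^{2T+\Lambda}(1+T)^{k+1}\Delta .$$
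Hence $B\le e^{CT}\Delta$, which is (A.6).

*Step 5: normal errors.* The variances $\sigma^2$ and $\tilde\sigma^2$ are bounded above and below by C2. Take $\phi=\chi\,\partial_u(\phi_2\eta)/\eta$. Apply (A.7) to $\partial_u(\phi/W)-\tilde u\phi/(\tilde\sigma^2W)$, whose integral against $\tilde\eta(\tilde u)$ is zero. This gives
$$|\langle\{u/\sigma^2-\tilde u/\tilde\sigma^2-\alpha_2G'(v)\}\phi\rangle|\le C\Delta.$$
After integration by parts in $u$, the left side equals $\alpha_2^2|\langle\chi\phi_2G''(v)\rangle|$. Lemma 2 completes the proof. $\square$

#### A.2.3. A Lemma for the Lower Bounds

**Lemma 4.** *Let $F$ and $\tilde F$ have linear predictors $t+V$ and $\tilde t+V$, and densities of $(\mathbf X,Y)$ proportional to $m_0$ and $\tilde m$. Put*
$$m=m_0e^{G(V)-G(0)},\qquad\mathcal H^2=\int(m^{1/2}-\tilde m^{1/2})^2e^{|V|}.$$
*If $\int me^{-|V|}\ge c_0^2>0$ and $\mathcal H\le c_0/2$, then the left side of (3.3) is at most $C\mathcal H/c_0$.*

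*Proof.* The functions $\varpi_1=H(\tilde t+V)/\tilde q$ and $\varpi_0=\{1-H(\tilde t+V)\}/(1-\tilde q)$ lie between $e^{-|V|}$ and $e^{|V|}$. By (2.4), $P_d$ and $\tilde P_d$ have densities proportional to $\varpi_dm$ and $\varpi_d\tilde m$.

The square roots of these two functions are within $\mathcal H$ in $L_2$, and the first has norm at least $c_0$. Hence $d_H(P_d,\tilde P_d)\le2\mathcal H/c_0$, and the logarithms of their integrals differ by at most $C\mathcal H/c_0$. Finally,
$$\mathrm{logit}\,\pi-\Lambda=\tilde t+\log\frac{\int\varpi_1m}{\int\varpi_0m},\qquad\mathrm{logit}\,\tilde\pi=\tilde t+\log\frac{\int\varpi_1\tilde m}{\int\varpi_0\tilde m}.\qquad\square$$

### A.3. Proof of Proposition 1

We use the notation of Section 3.2, and constants may depend on $t_0$.

*The shape of $\Phi$.* We have $\Phi'=S(0)-S$. By (A.1), $S$ increases up to $z^*/2$ and is symmetric about that point. Thus $\Phi$ is concave on $(-\infty,z^*/2]$ and nonincreasing on $[0,z^*]$.

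For $|z|\le t_0/2$ we have $-\Phi''=SQ_2\asymp\delta$. In particular, $A\asymp1/(\delta\alpha^2)$ and $B\asymp\delta\alpha g$. Concavity gives $\Phi(z)\le-c\delta\min(z^2,|z|)$ for $z\le z^*/2$. This bound extends to $z\le z^*$, because $\Phi(z)\le\Phi(z/2)$ on $[0,z^*]$. Hence
$$A\Phi(\alpha y)\le-c\min(y^2,|y|/\alpha)\qquad(\alpha y\le z^*).\tag{A.9}$$

On the interval $0\le z^*/2-z\le(\Lambda+t_0)/2$, formula (A.1) gives
$$S(z)\ge S_1:=\frac{\sinh(\Lambda/2)}{\cosh(\Lambda/2)+\cosh\{(\Lambda+t_0)/2\}}\ge c\min(1,\Lambda).$$
Since $\cosh(z^*/2)\ge\cosh(t_0/2)\cosh\{(\Lambda+t_0)/2\}$, we also have $S(0)\le2S_1/\{1+\cosh(t_0/2)\}$. Integrating $S-S(0)$ over the interval gives $\Phi(z^*/2)\le-c\Lambda$. Therefore
$$A\Phi(z)\le-c\Lambda/(\delta\alpha^2)\qquad(z^*/2\le z\le z^*).\tag{A.10}$$

*Parts (i) and (ii).* Before centering, the two error densities are proportional to
$$\vartheta^2(\alpha y)e^{A\Phi(\alpha y)}\qquad\text{and}\qquad\vartheta^2(\alpha y)e^{A\Phi(\alpha y)+G(\alpha y)-G(0)}.$$
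Lemma 1 gives $A\Phi(\alpha y)=-y^2/2+O(\alpha|y|^3e^{\alpha|y|})$, and $|G(\alpha y)-G(0)|\le\alpha|y|$. Together with (A.9), this shows that both functions converge to $e^{-y^2/2}$ as $\alpha\to0$. The convergence holds in the supremum norm and in $L_1$ with weight $e^{|y|}$, uniformly in $t$ and $\Lambda$. For small $s_0$, this gives C1, C2 and the assertions about the errors.

Under $F$, $\mathbf X$ is uniform. Under $\tilde F$, its density is proportional to $\exp\{\kappa(gx_1)\}$. Since $\kappa(0)=0$ and the derivatives of $\kappa$ are bounded, C3 holds for small $g$.

Both $\pi/q$ and $(1-\pi)/(1-q)$ lie between $Ee^{-|V|}$ and $Ee^{|V|}$, which are $1+O(\alpha+g)$. Continuity in $t$ follows from dominated convergence.

*Part (iii).* Taylor's formula gives
$$J(z,r):=A\Phi(z)+\Phi(z+r)-(A+1)\Phi(\bar z)=r^2\int_0^1\min(A\theta,1-\theta)\,G''(z+\theta r)\,d\theta.$$
Put $J_0=J(z,r)-J(0,r)$ and $m^\sharp=\exp\{A\Phi(z)+G(V)-G(0)\}$. The definition of $\kappa$ gives the exact relations
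$$m=\vartheta^2(z)m^\sharp,\qquad\tilde m=\vartheta^2(\bar z)m^\sharp e^{-J_0},$$
where $m$ is as in Lemma 4. By Lemma 1,
$$|J_0|\le Cg^2\min(1,\delta|z|e^{|z|}).$$

For $g\le t_0/4$, both $m$ and $\tilde m$ vanish when $z>z^*$. Since $z^*\ge2t_0$,
$$|\vartheta(z)-\vartheta(\bar z)|\le C\alpha B\,I(z^*/2\le z\le z^*).$$
Also $m^\sharp e^{|V|}\le Ce^{A\Phi(z)+2|z|}$. Consequently, with $z=\alpha y$,
$$\mathcal H^2\le C\int_{z\le z^*}e^{A\Phi(z)+4|z|}\{\delta^2g^4z^2+B^2I(z\ge z^*/2)\}\,dy.$$
Apply (A.9) to the first term. In the second term, apply (A.10) to one half of $A\Phi$ and (A.9) to the other half. For small $s_0$, the result is $\mathcal H\le C\mathcal E$. The region $|y|\le1$ shows that $\int me^{-|V|}\ge c$, so Lemma 4 gives (3.3).

If $G'''(0)=0$, then $|G'''(z)|\le C\delta|z|e^{|z|}$, and so $|J_0|\le C\delta g^2|z|(|z|+g)e^{|z|}$. The same integration supplies the extra factor $\alpha+g$. $\square$

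### A.4. Proofs of Proposition 2 and the Upper Bounds

We use the notation of Appendix A.2.2. Each bound on $B$ below is applied to the pair $\{F,\widehat F\}$, and then (3.4) and Jensen's inequality are used. The case $B\le C_0\Delta$ contributes $O(N^{-1/2})$ to the risk, so we assume $B>C_0\Delta$.

*Proposition 2.* Since $\Gamma_2\ge|\alpha_2|\delta$, inequalities (A.3) and (A.5) give
$$B^2\le C\delta^2\alpha_2^2g^2\le C\delta\Delta.$$
With (A.2), this proves the proposition. It follows that, for all $b\le1/2$,
$$R_N\{\mathcal M(a,b)\}\le C(N^{-1/2}+w^{1/2}N^{-1/4}).\tag{A.11}$$

For later use, multiply the cube of (A.3) by (A.6) and apply (A.5). This gives
$$B^4\log(B/\Delta)\le C\delta^3\Lambda\alpha_2^2g^4\le C\delta^3\Lambda\Delta^2/\Gamma_2^2.\tag{A.12}$$

*Theorem 1.* When $\pi\le\bar\pi$, we claim that
$$\min(\Gamma_1,\Gamma_2)\ge c\delta.\tag{A.13}$$
This is immediate if $s$ exceeds a small constant. Otherwise (A.2) gives $\tilde q\le q\le(\bar\pi+\pi^*)/2$. Then $\xi,\zeta\ge3^{-1/2}+c$ at $z=0$, so $Q_2,Q_3\ge c$, and the claim follows.

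Let $a>0$ and $K=e+Nw^2$. By (A.2), (A.12) and (A.13), either $B\le K^{1/8}\Delta$ or $B^4\le CwL\Delta^2/\log K$. Moreover, $K^{1/8}\le C\{1+(Nw^2/\log K)^{1/4}\}$ and $w\le L$. Hence the risk is at most
$$CN^{-1/2}+C\{wL/(N\log K)\}^{1/4}.$$
Together with (A.11), which also covers $a=0$, this proves the upper bound in (4.1).

*Theorem 2.* By (A.11), it remains to treat $a>0$ with $\pi^*\notin(a,b)$. Constants may now depend on $a$. The inequality $a\le H(t+R)+C/R^2$, valid for all $R>0$, bounds $t$ from below. By (A.2), $\Lambda$ is bounded. Hence $\Lambda\le C\delta$ and $|t-\mathrm{logit}\,\pi|\le Cs$.

Because $\psi'''(\mathrm{logit}\,\pi)=\mu_3(\pi)$, Lemma 1 gives
$$|G'''(0)|\ge|\mu_3(\pi)-\mu_3(\tilde\pi)|-Cs\delta.$$
On $[a,b]$, the derivative $\mu_3'(x)=6(x-\pi^*)(x-1+\pi^*)$ does not change sign and has absolute value at least $|x-\pi^*|$. So $|\mu_3(\pi)-\mu_3(\tilde\pi)|\ge(\pi-\tilde\pi)^2/2$, and therefore $\Gamma_2\ge c\delta^2$.

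Now (A.12) gives $B^4\log(B/\Delta)\le C\Delta^2$. Thus either $B\le N^{1/8}\Delta$ or $B^4\le C\Delta^2/\log N$, which proves the bound.

*Theorem 3.* The case $a=0$ follows from Proposition 2 and (3.4). Let $a>0$. By (A.4), (A.6) and (A.13),
$$\log(B/\Delta)\le C\Lambda/(\delta\alpha_2^2).$$
The exponential moment condition gives $\pi\le e^tEe^V\le Ce^t$. Hence $e^{\tilde t}\ge c\pi e^{-\Lambda}\ge ca$, and so $\delta\ge\Lambda\tilde q(1-q)\ge ca\Lambda$. It follows that $B\le\Delta\exp\{C/(a\tau^2)\}$.

*Proposition 3.* Lemma 3 and (A.13) give
$$B^3\le C\delta^3(|\alpha_2|g^2)^{3/2}(|\alpha_2|^3)^{1/2}\le C\delta\Delta^2\le Cw\Delta^2.\qquad\square$$

### A.5. Proofs of the Lower Bounds

We use Le Cam's two-point argument (Tsybakov, 2009, Chapter 2). If two members of a class satisfy
$$\sum_{d=0}^1N_d\,d_H^2(P_d,\tilde P_d)\le1/4,\tag{A.14}$$
then their sample laws are within $1/2$ in total variation. The minimax risk is then at least a quarter of the distance between their slopes.

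*Theorem 1.* First take $\boldsymbol\alpha_1=\mathbf 0$, $\alpha_2=0$, $\pi=b$, standard normal errors, and $\mathbf X$ uniform on $[-1/2,1/2]^p$. Slopes that are $cN^{-1/2}$ apart in the first coordinate satisfy (A.14). This gives the term $N^{-1/2}$ and settles the case $w\le N^{-1/2}$.

Now let $w>N^{-1/2}$. We may assume $a>0$, since the case $a=0$ follows from inclusion of the classes on letting $a\downarrow0$. In Proposition 1, take $t_0=1$ and
$$\Lambda=L/2,\qquad\alpha^2=c_1\min\{1,L/(w\log K)\},\qquad g=c_2(\alpha wN^{1/2})^{-1/2}.$$
Here $K=e+Nw^2$, and the small constants $c_1$ and $c_2$ are chosen in that order. Since $L\ge w$ and $K\le4Nw^2$,
$$\alpha^2w^2N\ge c_1K/(4\log K)\ge c_1/4.$$
So $\alpha$ and $g$ can be made uniformly small.

Because $\mathrm{logit}\,\pi^*<-5/4$, every $t$ within $1/4$ of $\mathrm{logit}\,b$ is admissible. By Proposition 1(ii) and the intermediate value theorem, one such $t$ gives $\pi=b$. For this $t$,
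$$\delta=q(1-\tilde q)(1-e^{-L/2})\asymp b(1-e^{-L})=w.$$
For $c_1$ small, the exponential term in $\mathcal E$ is at most $1/K$. Hence
$$N^{1/2}\mathcal E\le Cc_2^2+CgN^{1/2}w/K\le C(c_2^2+g).$$
For $c_2$ small, (3.3) therefore gives (A.14). It also gives
$$|\mathrm{logit}\,\tilde\pi-\mathrm{logit}\,b+L/2|\le N^{-1/2}/2\le L/2.$$
Since $\mathrm{logit}\,b-\mathrm{logit}\,a\ge L$, we conclude that $\tilde\pi\in[a,b]$. The slopes differ by
$$B\asymp w\alpha g\asymp(\alpha^2w^2/N)^{1/4},$$
which has the order of the second term in (4.1).

*Theorem 2.* It suffices to consider large $N$. If $a=0$, apply Theorem 1 to the interval $[0,\min(b,1/5)]$.

If $a>0$, decrease $b$ if necessary so that $a<b<1/2$. Repeat the preceding proof with $t_0=\min(1,|\mathrm{logit}\,b|/2)$, allowing $t$ to range within $t_0$ of $\mathrm{logit}\,b$. This gives the lower bound $c(N\log N)^{-1/4}$.

If $a<\pi^*<b$, choose $a<\tilde q<\pi^*<q<\min(b,1/4)$ with $\mu_3(q)=\mu_3(\tilde q)$, so that $G'''(0)=0$. Take $t_0=1$ and $\alpha=g=c_2N^{-1/8}$. The last assertion of Proposition 1 bounds the left side of (3.3) by $Cc_2^4N^{-1/2}$, so (A.14) holds for small $c_2$. The two disease rates tend to $q$ and $\tilde q$, and hence eventually lie in $[a,b]$. Finally, $B\asymp N^{-1/4}$.

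*Theorem 3.* Let $a>0$, and replace $b$ by $\min(b,2a)$. Take $t_0=1$, $\Lambda=L/2$ and
$$\alpha=\tau,\qquad g=\frac{c_2\exp\{c_3/(a\tau^2)\}}{w\tau N^{1/2}}.$$
For $\tau_0$ small and $N$ large, choose $t$ as in the proof of Theorem 1, so that $\pi=b$. Then $\delta\asymp w$ and $\Lambda/\delta\asymp1/a$.

For $c_3$ small, $N^{1/2}\mathcal E\le Cc_2+o(1)$ as $N\to\infty$. Thus, for small $c_2$ and large $N$, (A.14) holds and $\tilde\pi\in[a,b]$. By Proposition 1(i), both populations belong to $\mathcal M_\tau(a,b)$, and
$$N^{1/2}B\ge c\exp\{c_3/(a\tau^2)\}.$$
Decreasing $\tau_0$ absorbs the leading constant into the exponent.

For $a=0$, use the pair from the proof of Theorem 1 with a lower endpoint so small that $L\ge w\log K$. That pair has $\alpha=c_1^{1/2}$, so it belongs to $\mathcal M_\tau(0,b)$ once $\tau_0\le c_1^{1/2}$.

*Proposition 3.* The first pair in the proof of Theorem 1 has normal errors, so we may again assume $w>N^{-1/2}$ and $a>0$. Let $\Lambda=L/2$, $s=c_2(wN^{1/2})^{-1/3}$ and $V=s(x_1+y)$. On $[-1/2,1/2]^p\times\mathbb R$, take
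$$m_0=e^{-y^2/2},\qquad\tilde m=m_0\exp\{G'(0)V+G''(0)V^2/2\},$$
with linear predictors $t+V$ and $\tilde t+V$. Choose $t$ so that $\pi=b$. As before, $-G''(0)\asymp\delta\asymp w$.

Both populations are normal linear regressions, and both satisfy C1–C3 for small $c_2$. Their slopes differ by
$$\frac{s^2|G''(0)|}{1+s^2|G''(0)|}\asymp(w/N)^{1/3}.$$
The exponents $G(V)-G(0)$ and $G'(0)V+G''(0)V^2/2$ are each at most $|V|$, and they differ by at most $C\delta|V|^3e^{|V|}$. Hence $\mathcal H\le C\delta s^3\le Cc_2^3N^{-1/2}$. Lemma 4 now gives (A.14) and $\tilde\pi\in[a,b]$, as in the proof of Theorem 1. $\square$
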